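\documentclass[11pt]{amsart}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\re}{\operatorname{Re}}

\title[Vertex Lyapunov Functions]{Vertex Lyapunov Functions and R-Linear Convergence for Barzilai--Borwein Dynamics with Complex Spectrum}
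\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yang and Yuan showed that a weighted product of the two extreme eigencomponents of the gradient decreases along Barzilai--Borwein (BB) trajectories on a strongly convex quadratic. We find the counterpart of this product for a normal matrix, whose spectrum need not have endpoints. Let $K$ be the convex hull of the reciprocal eigenvalues. Whenever $0\notin K$, a weighted product of the components at the vertices of $K$ contracts at every short BB step. The proof rests on an inequality for logarithmic potentials at the extreme points of a planar convex set. We deduce $R$-linear convergence, with dimension-free constants, of the short BB method, its bounded-delay variants, and harmonic-Ritz limited memory steepest descent. The vertex products determine the worst root factor of the one-step method over all bounded delays exactly. For a spectrum on a complex segment with endpoint eigenvalues $a,b$, this factor is $|b-a|/(|a|+|b|)$. For other spectra, delay can make the worst case strictly slower.
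\end{abstract}

\maketitle

\section{Introduction}

Consider the complex linear system
\begin{equation}\label{eq:system}
  Ax=h,\qquad AA^*=A^*A,\qquad A\text{ nonsingular},
\end{equation}
with solution $x_*$ and residual $g(x):=Ax-h$. The short Barzilai--Borwein method (BB2) \cite{BB} is
\begin{equation}\label{eq:bb2}
  x_{k+1}=x_k-\alpha_kg_k,\qquad
  \alpha_k=\beta(g_{k-1}),\qquad
  \beta(v):=\frac{(Av)^*v}{\norm{Av}^2},
\end{equation}
where $g_k:=g(x_k)$. It applies the minimal residual step one iteration late, so $\norm{g_k}$ may increase. For symmetric positive definite $A$ with extreme eigenvalues $a<b$, Yang and Yuan \cite{YYLyap} found a quantity that does decrease. It is the product of the norms of the $a$- and $b$-components of $g_k$, with exponents $2b/(a+b)$ and $2a/(a+b)$.

In that setting the $a$-component decreases by itself, which is the starting point of Raydan's convergence proof \cite{Raydan}. Taking a product improves the constant. A complex spectrum has no smallest eigenvalue, and it can happen that no component, and no product of two components, is monotone (Section~\ref{sec:examples}). This suggests the following question.

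\begin{quote}
What replaces the two endpoints when the spectrum leaves the real line, and does the replacement still govern the rate of convergence?
\end{quote}

The replacement is the vertex set of a polygon. Put
\[
  Z:=\spec(A^{-1}),\qquad K:=\conv Z,
\]
let $E(Z)$ be the set of extreme points of $K$, and let $P_z$ be the orthogonal projector for the eigenvalue $1/z$ of $A$. Our standing assumption is
\begin{equation}\label{eq:standing}
  0\notin K.
\end{equation}
It says that the spectrum lies in an open half-plane whose boundary passes through the origin. No bound on the condition number or on the opening angle of the spectrum is imposed. The assumption cannot be dropped, since otherwise $\beta(v)=0$ for some $v\ne0$ and even the undelayed iteration can stall.

We prove that there are a probability vector $p$ and a constant $c(Z)<1$ such that
\begin{equation}\label{eq:lyapunov}
  \boxed{\ \overline f(x):=\prod_{z\in E(Z)}\norm{P_zg(x)}^{2p_z}\ }
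\end{equation}
satisfies
\begin{equation}\label{eq:intro-law}
  \overline f(x_{k+1})\le c(Z)^2\,\overline f(x_k).
\end{equation}
The existence of $p$ is dual to a statement about polynomials: if all zeros of a monic polynomial $F$ of degree $n\ge1$ lie in a convex polygon and $\zeta$ lies outside it, then
\begin{equation}\label{eq:intro-polynomial}
  |F(z)|<|z-\zeta|^n\qquad\text{at some vertex }z.
\end{equation}
The maximum principle locates such a point only somewhere on the boundary. We have not found the vertex version in the literature.

The vertex products also determine the rate. Let $\rho(Z)$ be the largest of the constants $c(J)$ with $\varnothing\ne J\subseteq Z$. We show that every bounded-delay version of \eqref{eq:bb2} has root factor $\limsup_k\norm{g_k}^{1/k}$ at most $\rho(Z)$, and that no smaller bound holds for this class. Moreover,
\begin{equation}\label{eq:intro-bounds}
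  r_*\le\rho(Z)\le\frac{2r_*}{1+r_*}<1,
  \qquad r_*:=\min_{\zeta\in\CC}\norm{I-\zeta A}.
\end{equation}
The first inequality is an equality for shifted and rotated Hermitian matrices and for unitary matrices, but it can be strict. The convergence theorem also covers sweeps of several steps and normal operators with continuous spectrum.

For symmetric positive definite matrices, convergence with bounded delays is due to Friedlander, Mart\'inez, Molina, and Raydan \cite{FMMR}, and $R$-linear convergence of BB to Dai and Liao \cite{DaiLiao}. Li and Sun obtained the factor $1-a/b$ \cite{LiSun}. Yang and Yuan obtained the sharp factor $(b-a)/(b+a)$, also in Hilbert space \cite{YYSharp}. Fletcher's limited memory steepest descent method (LMSD) \cite{Fletcher} is analyzed in \cite{CurtisGuo,YYLMSD}. These works use the ordering of the real spectrum. Without symmetry, Dai, Liao, and Li studied BB for two equations in two unknowns \cite{DLL}, and La Cruz and Raydan combined spectral steps with a line search \cite{LaCruzRaydan}. Applying a minimal residual polynomial to a later residual is the idea behind hybrid GMRES \cite{NRT}.

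The monomial form of the Lyapunov function, its minimax problem, and the use of spectral faces come from \cite{YYLyap}. Monomials and their relation to time averages are also familiar as average Lyapunov functions in population dynamics \cite{HofbauerSigmund}.

We first describe the dynamics and prove the vertex inequality and the Lyapunov law. We then bound the contraction factor, prove $R$-linear convergence, show that the factor is optimal, and give two examples.

\section{Post-warm-up delayed dynamics}\label{sec:dynamics}

Fix a sweep length $m\ge1$ and a delay bound $d\ge0$. For $v\ne0$, let $\pi_v$ minimize $\norm{\pi(A)v}$ over the polynomials of degree at most $m$ with $\pi(0)=1$. We study
\begin{equation}\label{eq:scheme}
  g_{k+1}=\pi_{g_{j(k)}}(A)\,g_k,\qquad
  \max\{k-d,-w\}\le j(k)\le k,\qquad k\ge0.
\end{equation}
Here $g_{-w},\ldots,g_0$ are warm-up residuals. Each after the first is obtained from its predecessor by $m$ factors $I-\alpha A$ with $\alpha\in K$. If $\pi_v(A)v=0$ for $v=g_{j(k)}$, then $g_{k+1}=0$, and the sequence is continued by zeros.

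For $m=1$ the step is $\alpha_k=\beta(g_{j(k)})$, and $j(k)=k-1$ gives BB2. For general $m$ the zeros of $\pi_v$ are harmonic Ritz values \cite{GoossensRoose}. The choice $j(k)=k-1$ then gives harmonic-Ritz LMSD, and $j(k)=k$ gives restarted GMRES. The following facts are standard.

\begin{lemma}\label{lem:steps}
For $v\ne0$,
\begin{equation}\label{eq:mean}
  \beta(v)=\sum_{z\in Z}z\,\frac{\norm{AP_zv}^2}{\norm{Av}^2}\in K.
\end{equation}
If $\pi_v(A)v\ne0$, then $\pi_v(\lambda)=\prod_{l=1}^m(1-\alpha^{(l)}\lambda)$, where
\begin{equation}\label{eq:factors}
  \alpha^{(l)}=\beta(v_l)\in K,\qquad
  v_l:=\prod_{i\ne l}(I-\alpha^{(i)}A)\,v.
\end{equation}
\end{lemma}

\begin{proof}
The number $\beta(v)$ is the Rayleigh quotient of $A^{-1}$ at $Av$, which gives \eqref{eq:mean}. Every admissible polynomial has the stated product form with some $\alpha^{(l)}\in\CC$. Each $v_l$ is nonzero. By optimality, $\alpha^{(l)}$ minimizes $\alpha\mapsto\norm{v_l-\alpha Av_l}$, whose unique minimizer is $\beta(v_l)$.
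\end{proof}

The restriction on the warm-up steps therefore does not affect root factors: after arbitrary initial steps, the first $d$ sweeps of \eqref{eq:scheme} can serve as the warm-up. Every step acts on the components by
\begin{equation}\label{eq:component}
  P_z(I-\alpha A)v=\Bigl(1-\frac{\alpha}{z}\Bigr)P_zv.
\end{equation}

\section{A vertex Lyapunov function and its dissipation law}\label{sec:lyapunov}

We begin with an inequality for points in a sector.

\begin{lemma}\label{lem:sector}
If $R,s\ge0$ and $0\le\varphi\le\theta\le\pi$, then
\begin{equation}\label{eq:sector}
  |Re^{i\varphi}-se^{i\theta}|^2+2s(1+\cos\theta)R
  \le|Re^{i\varphi}+s|^2.
\end{equation}
\end{lemma}

\begin{proof}
The right side minus the left side equals
\[
  2Rs\bigl(\cos\varphi+\cos(\theta-\varphi)-1-\cos\theta\bigr)
  =4Rs\cos\frac\theta2
   \Bigl(\cos\Bigl(\frac\theta2-\varphi\Bigr)-\cos\frac\theta2\Bigr).
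\]
This is nonnegative because $|\theta/2-\varphi|\le\theta/2\le\pi/2$.
\end{proof}

\begin{theorem}[Vertex inequality]\label{thm:vertex}
Let $\nu$ be a Borel probability measure on a compact convex set $K\subset\CC$, and put
\[
  G(z):=\exp\int\log|z-\alpha|\,d\nu(\alpha).
\]
For every $\zeta\notin K$ there is an extreme point $z$ of $K$ with $G(z)<|z-\zeta|$.
\end{theorem}

\begin{proof}
The assertion is invariant under isometries of the plane. We may therefore assume that $\zeta=0$ and that $K$ lies in the open upper half-plane. After a small rotation and, if necessary, a reflection in the imaginary axis, the mean $\mu:=\int\alpha\,d\nu$ also satisfies $\re\mu<0$.

The function $t\mapsto G(-t)$ is continuous on $[0,\infty)$, with $G(0)>0$ and
\[
  G(-t)=t\exp\int\log|1+\alpha/t|\,d\nu(\alpha)
  =t+\re\mu+O(1/t)\qquad(t\to\infty).
\]
Hence $G(-t)-t$ has a largest positive zero $t$, and
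\begin{equation}\label{eq:last-crossing}
  G(-t)=t,\qquad G(-t-s)<t+s\quad(s>0).
\end{equation}

Write the points of $K$ as $\alpha=-t+Re^{i\varphi}$ with $0<\varphi<\pi$, and let $\theta$ be the largest value of $\varphi$ on $K$. The line through $-t$ with direction $e^{i\theta}$ supports $K$. It therefore contains an extreme point
\[
  z=-t+se^{i\theta},\qquad s>0.
\]
With $\sigma:=2s(1+\cos\theta)>0$, Lemma~\ref{lem:sector} gives
\[
  \frac{|\alpha-z|^2}{|\alpha+t+s|^2}
  +\sigma\frac{|\alpha+t|}{|\alpha+t+s|^2}\le1
  \qquad(\alpha\in K).
\]
Integrate against $\nu$, and bound the mean of each fraction from below by its geometric mean. This yields
\[
  G(z)^2+\sigma G(-t)\le G(-t-s)^2.
\]
By \eqref{eq:last-crossing},
\[
  G(z)^2<(t+s)^2-\sigma t=t^2+s^2-2st\cos\theta=|z|^2.\qedhere
\]
\end{proof}

Taking $\nu$ to be the normalized counting measure of the zeros of $F$ gives \eqref{eq:intro-polynomial}.

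For a nonempty compact set $Z$ with $0\notin K=\conv Z$, define
\begin{equation}\label{eq:c}
  c(Z):=\sup_\nu\ \inf_{z\in E(Z)}
  \exp\int\log\Bigl|1-\frac\alpha z\Bigr|\,d\nu(\alpha),
\end{equation}
where $\nu$ ranges over the probability measures on $K$. The exponential is $G(z)/|z|$, so Theorem~\ref{thm:vertex} implies
\begin{equation}\label{eq:c-bound}
  c(Z)\le\max_{z\in Z}\Bigl|1-\frac\zeta z\Bigr|
  \qquad(\zeta\notin K).
\end{equation}
Choose $\omega$ with $\re(\omega/z)>0$ on $Z$. Taking $\zeta=\varepsilon\omega$ with small $\varepsilon>0$ shows that $c(Z)<1$.

To pass from measures to exponents we use a standard form of the separation theorem.

\begin{lemma}\label{lem:separation}
Let $\varnothing\ne S\subset\R^n$ and $\ell\in\R$. Either some convex combination of points of $S$ has all coordinates greater than $\ell$, or there is a probability vector $p$ with $p\cdot u\le\ell$ for all $u\in S$.
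\end{lemma}

\begin{proof}
If the first alternative fails, separate $\conv S$ from the open convex set $(\ell,\infty)^n$. The separating functional is bounded below on that set, so its coefficients are nonnegative. Normalize their sum to one.
\end{proof}

\begin{theorem}\label{thm:lyapunov}
Let $A$ be a normal matrix with $|Z|\ge2$ and $0\notin K$. Then $0<c(Z)<1$ and
\begin{equation}\label{eq:minimax}
  c(Z)=\min_p\ \max_{\alpha\in K}\prod_{z\in E(Z)}
  \Bigl|1-\frac\alpha z\Bigr|^{p_z},
\end{equation}
where $p$ ranges over probability vectors and factors with $p_z=0$ are omitted. Define $\overline f$ by \eqref{eq:lyapunov} with a minimizing $p$. Every trajectory of \eqref{eq:scheme} satisfies
\[
  \overline f(x_{k+1})\le c(Z)^{2m}\,\overline f(x_k).
\]
If $m=1$ and $P_zg_0\ne0$ at every vertex, then for all $k\ge0$,
\begin{equation}\label{eq:law}
  0<\overline f(x_{k+1})=c(Z)^2e^{-2D(\alpha_k)}\overline f(x_k),
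\end{equation}
where $D(\alpha):=\log c(Z)-\sum_zp_z\log|1-\alpha/z|\ge0$.
\end{theorem}

\begin{proof}
A point mass at a point of $K\setminus E(Z)$ shows that $c(Z)>0$. For any $p$ and $\nu$, the smallest of the integrals in \eqref{eq:c} is at most their $p$-average. Thus $c(Z)$ is at most the right side of \eqref{eq:minimax}.

Conversely, apply Lemma~\ref{lem:separation} with $\ell=\log c(Z)$ to the vectors
\begin{equation}\label{eq:phi}
  \phi(\alpha):=\bigl(\log|1-\alpha/z|\bigr)_{z\in E(Z)},
  \qquad\alpha\in K\setminus E(Z).
\end{equation}
The first alternative is excluded by \eqref{eq:c}. Hence some $p$ makes the product in \eqref{eq:minimax} at most $c(Z)$ on $K\setminus E(Z)$, and on all of $K$ by continuity.

The contraction and the identity now follow from Lemma~\ref{lem:steps} and \eqref{eq:component}. For positivity, note that if all vertex components of $g_k$ are nonzero, so are those of $g_{j(k)}$. Then \eqref{eq:mean} gives positive weight to at least two points, so $\alpha_k$ is not a vertex. All vertex components of $g_{k+1}$ are therefore nonzero.
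\end{proof}

For a positive definite matrix, $K=[1/b,1/a]$, and \eqref{eq:minimax} is the two-variable problem solved in \cite{YYLyap}.

\section{Bounds for the contraction factor}\label{sec:bounds}

The residual may concentrate on a part of the spectrum, and a subset of $Z$ may have a larger constant than $Z$ itself. For compact $Z$ with $0\notin K$, we therefore put
\begin{equation}\label{eq:rho}
  \rho(Z):=\sup\{c(J):\varnothing\ne J\subseteq Z,\ J\text{ compact}\}.
\end{equation}
We compare it with two constant-step factors,
\[
  r_*(Z):=\min_{\zeta\in\CC}\max_{z\in Z}\Bigl|1-\frac\zeta z\Bigr|,
  \qquad
  r_\partial(Z):=\min_{\zeta\notin\operatorname{int}K}\max_{z\in Z}\Bigl|1-\frac\zeta z\Bigr|,
\]
where the interior is taken in the plane. It is classical that $r_*$ is the worst one-step factor of the undelayed minimal residual iteration \cite{GreenbaumGurvits}.

\begin{proposition}\label{prop:bounds}
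We have
\begin{equation}\label{eq:bounds}
  r_*\le\rho\le r_\partial\le\frac{2r_*}{1+r_*}<1.
\end{equation}
If $Z=\spec(A^{-1})$ for a normal matrix $A$, some nonzero initial residual gives a BB2 trajectory with root factor $r_*$.
\end{proposition}

\begin{proof}
As observed after \eqref{eq:c-bound}, $r_*<1$. Let $\zeta_*$ attain $r_*$, and let $J_*$ be the set of $z\in Z$ with $|1-\zeta_*/z|=r_*$. By optimality, zero is a convex combination of the gradients $2(\zeta_*-z)/|z|^2$, $z\in J_*$. Hence $\zeta_*\in\conv J_*$, and the point mass at $\zeta_*$ gives $c(J_*)\ge r_*$.

In the matrix case, \eqref{eq:mean} lets us choose $g_{-1}$ supported on $J_*$ with $\beta(g_{-1})=\zeta_*$. Use $\zeta_*$ as the warm-up step. It multiplies the norm of every component by $r_*$, so every later step is again $\zeta_*$.

A point outside $K$ lies outside $\conv J$ for every $J\subseteq Z$. Thus \eqref{eq:c-bound} and continuity in $\zeta$ give $\rho\le r_\partial$.

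Finally, $Z$ lies in the set $\{z:|z-\zeta_*|\le r_*|z|\}$. This set is a closed disk, so it contains $K$. It does not contain $t\zeta_*$ for $0\le t<1/(1+r_*)$, and
\[
  |1-t\zeta_*/z|\le1-t+tr_*\qquad(z\in Z).
\]
Letting $t\uparrow1/(1+r_*)$ proves the remaining inequality.
\end{proof}

\begin{corollary}\label{cor:segment}
Let $a\ne b$ be eigenvalues of $A$. Suppose that $\spec(A)$ lies either on the segment $[a,b]\not\ni0$, or on an arc of the unit circle of length less than $\pi$ with ends $a,b$. Then
\begin{equation}\label{eq:segment}
  \rho=r_*=\frac{|b-a|}{|a|+|b|}.
\end{equation}
\end{corollary}

\begin{proof}
Denote the quotient by $q$. The inequality $|b||1-\zeta a|+|a||1-\zeta b|\ge|b-a|$ gives $r_*\ge q$. The point
\[
  \zeta:=\frac{|a|/a+|b|/b}{|a|+|b|}
\]
lies on the chord $[1/a,1/b]$ and satisfies $|1-\zeta a|=|1-\zeta b|=q$. In both cases $Z$ lies on a circular arc or segment with ends $1/a,1/b$. Hence $K$ lies on one side of the chord, and $\zeta\notin\operatorname{int}K$.

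On $[a,b]$, convexity gives $|1-\zeta\lambda|\le q$. In the unitary case rotate so that $a,b=e^{\pm i\theta}$. Then $\zeta=\cos\theta$, and $|1-\zeta e^{it}|$ increases with $|t|\le\theta$. In both cases $r_\partial\le q$.
\end{proof}

The first case includes $I+iH$ and $H+i\sigma I$ with real $\sigma\ne0$, for every Hermitian $H$, definite or not.

\section{R-linear convergence by a maximum over faces}\label{sec:rlinear}

The function $\overline f$ can vanish at nonzero residuals, so its decay does not by itself give convergence. We combine the products of all spectral faces into one positive definite function.

In this section $A$ may be a bounded invertible normal operator on a complex Hilbert space, and $Z$ is any compact set containing $\spec(A^{-1})$ with $0\notin K=\conv Z$. Lemma~\ref{lem:steps} remains valid, with a spectral integral in \eqref{eq:mean}. We first group the spectrum into finitely many cells.

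\begin{lemma}\label{lem:cells}
Let $\gamma>\rho(Z)$. There are $\delta,\eta>0$ and a partition of $Z$ into nonempty Borel sets $Q_1,\ldots,Q_n$ with the following property. For every nonempty $S\subseteq\{1,\ldots,n\}$ there is a probability vector $p^S$ on $S$, with entries at least $\eta$, such that
\begin{equation}\label{eq:cell-law}
  \prod_{i\in S}\Bigl(\sup_{z\in Q_i}|1-\alpha/z|\Bigr)^{p^S_i}\le\gamma
  \qquad\text{if }\dist(\alpha,K_S)\le\delta,
\end{equation}
where $K_S:=\conv\bigcup_{i\in S}\overline{Q_i}$.
\end{lemma}

\begin{proof}
Fix $\gamma'\in(\rho(Z),\gamma)$. We claim that for some $\delta\in(0,1]$,
\begin{equation}\label{eq:robust}
  \min_{z\in J}\int\log\bigl(|1-\alpha/z|+\delta\bigr)\,d\nu(\alpha)\le\log\gamma'
\end{equation}
for every nonempty compact $J\subseteq Z$ and every probability measure $\nu$ on the closed $\delta$-neighborhood of $\conv J$.

Otherwise there are counterexamples $(\delta_l,J_l,\nu_l)$ with $\delta_l\to0$. Along a subsequence, $J_l\to J$ in the Hausdorff metric and $\nu_l\to\nu$ weakly, with $\nu$ carried by $\conv J$. Each $z\in J$ is a limit of points of $J_l$. For fixed $\varepsilon>0$ we eventually have $\delta_l\le\varepsilon$, so joint continuity of the integrand gives
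\[
  \int\log\bigl(|1-\alpha/z|+\varepsilon\bigr)\,d\nu(\alpha)\ge\log\gamma'
  \qquad(z\in J).
\]
Monotone convergence as $\varepsilon\downarrow0$ yields $c(J)\ge\gamma'$, a contradiction.

Choose the cells so small that $|\alpha/z-\alpha/z'|\le\delta$ whenever $z,z'\in\overline{Q_i}$ and $\dist(\alpha,K)\le1$. For such $\alpha$,
\[
  s_i(\alpha):=\max\Bigl\{\delta,\sup_{z'\in Q_i}|1-\alpha/z'|\Bigr\}
  \le|1-\alpha/z|+\delta\qquad(z\in\overline{Q_i}).
\]
Apply Lemma~\ref{lem:separation} with $\ell=\log\gamma'$ to the vectors $(\log s_i(\alpha))_{i\in S}$, where $\dist(\alpha,K_S)\le\delta$. The first alternative is excluded by \eqref{eq:robust} with $J=\bigcup_{i\in S}\overline{Q_i}$. We obtain a probability vector $p$ with $\sum_ip_i\log s_i(\alpha)\le\log\gamma'$.

The functions $\log s_i$ are bounded on this neighborhood. Mixing $p$ with a small multiple of the uniform vector therefore makes all entries positive and keeps the sum below $\log\gamma$. Since there are finitely many sets $S$, a common $\eta$ exists.
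\end{proof}

\begin{theorem}\label{thm:rlinear}
Let $\rho(Z)<\gamma<1$. There is a constant $C$, depending only on $Z$, $\gamma$, and $m$, such that every trajectory of \eqref{eq:scheme} satisfies
\begin{equation}\label{eq:rlinear}
  \norm{g_k}\le C^{d+1}\gamma^{mk}\max_{-w\le j\le0}\norm{g_j}
  \qquad(k\ge0).
\end{equation}
In particular, $x_k\to x_*$ $R$-linearly.
\end{theorem}

\begin{proof}
Take the cells of Lemma~\ref{lem:cells}. Let $P_i$ be the spectral projector of $A^{-1}$ for $Q_i$, and write $|v|_\infty:=\max_i\norm{P_iv}$. Choose $M\ge1$ with $|1-\alpha/z|\le M$ on $K\times Z$. One step then multiplies each $\norm{P_iv}$ by at most $M$.

For $v\ne0$, formula \eqref{eq:mean} gives
\[
  \dist(\beta(v),K_S)\le\operatorname{diam}(Z)\,
  \frac{\max_Z|z|^2}{\min_Z|z|^2}
  \sum_{t\notin S}\frac{\norm{P_tv}^2}{\norm v^2}.
\]
Hence there is $L\ge1$, depending only on $Z$, $n$, and $\delta$, such that
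\begin{equation}\label{eq:witness}
  \dist(\beta(v),K_S)>\delta
  \quad\Longrightarrow\quad
  |v|_\infty\le L\norm{P_tv}\ \text{ for some }t\notin S.
\end{equation}
Set
\[
  B:=M^{m(d+1)},\qquad\kappa_1:=1,\qquad
  \kappa_{s+1}:=LB\gamma^{-m(d+1)}\kappa_s^{1+1/\eta},
\]
and define
\begin{equation}\label{eq:V}
  V(v):=\max_{S\ne\varnothing}\ \kappa_{|S|}\prod_{i\in S}\norm{P_iv}^{p_i^S}.
\end{equation}
Then $|v|_\infty\le V(v)\le\kappa_n|v|_\infty$. We claim that, with $j=j(k)$,
\begin{equation}\label{eq:V-law}
  V(g_{k+1})\le\max\bigl\{\gamma^mV(g_k),\ \gamma^{m(d+1)}V(g_j)\bigr\}.
\end{equation}

We may assume that $u:=|g_{k+1}|_\infty>0$. Let $S$ attain the maximum in $V(g_{k+1})$, and put $s:=|S|$. If all $m$ steps of the sweep lie within $\delta$ of $K_S$, then \eqref{eq:cell-law} gives $V(g_{k+1})\le\gamma^mV(g_k)$.

Otherwise \eqref{eq:witness} applies to one of the vectors $v_l$ in \eqref{eq:factors}, taken with $v=g_j$, and yields an index $t\notin S$. The vector $v_l$ is obtained from $g_j$ by $m-1$ steps. Since all factors commute, $g_{k+1}$ is obtained from $v_l$ by $1+m(k-j)$ steps. Therefore
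\begin{equation}\label{eq:new-index}
  u\le M^{1+m(k-j)}|v_l|_\infty
  \le LM^{1+m(k-j)}\norm{P_tv_l}
  \le LB\norm{P_tg_j}.
\end{equation}
For $i\in S$ we have
\[
  u\le V(g_{k+1})\le\kappa_su\bigl(\norm{P_ig_{k+1}}/u\bigr)^{\eta},
\]
and hence
\begin{equation}\label{eq:old-index}
  u\le\kappa_s^{1/\eta}\norm{P_ig_{k+1}}\le B\kappa_s^{1/\eta}\norm{P_ig_j}.
\end{equation}
Use the set $S\cup\{t\}$ in the maximum defining $V(g_j)$. By \eqref{eq:new-index} and \eqref{eq:old-index},
\[
  V(g_j)\ge\frac{\kappa_{s+1}u}{LB\kappa_s^{1/\eta}}
  =\gamma^{-m(d+1)}\kappa_su
  \ge\gamma^{-m(d+1)}V(g_{k+1}).
\]
This proves \eqref{eq:V-law}.

Since $j\ge k-d$, the quantity $\gamma^{-mk}V(g_k)$ never exceeds its maximum over the warm-up. Thus
\[
  \norm{g_k}\le\sqrt n\,\kappa_n\gamma^{mk}\max_{-w\le j\le0}\norm{g_j}.
\]
The recursion for $\kappa_s$ gives $\log\kappa_n=O(d+1)$, with a constant depending only on $Z,\gamma,m$. This proves \eqref{eq:rlinear}. The errors satisfy $\norm{x_k-x_*}\le\norm{A^{-1}}\norm{g_k}$.
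\end{proof}

\begin{corollary}\label{cor:bb2}
For a normal matrix with $0\notin K$, the worst root factor of BB2 lies in $[r_*,r_\partial]$. In the cases of Corollary~\ref{cor:segment} it equals $|b-a|/(|a|+|b|)$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:rlinear} with Proposition~\ref{prop:bounds} and Corollary~\ref{cor:segment}.
\end{proof}

For $0<a<b$, this is the sharp factor of \cite{YYSharp}.

\section{Why the factor is optimal}\label{sec:optimal}

Definition \eqref{eq:c} allows any distribution of steps in $K$, whereas the method can use only quotients of its own recent residuals. We show that nothing is lost by this relaxation. The idea is to keep a finite list of slow steps in memory and to recreate it before it becomes too old.

\begin{theorem}\label{thm:exact}
Let $A$ be a normal matrix, let $Z=\spec(A^{-1})$ satisfy $0\notin\conv Z$, and let $m=1$. Then
\[
  \sup\ \limsup_{k\to\infty}\norm{g_k}^{1/k}=\rho(Z),
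\]
where the supremum is over all delay bounds $d$, all choices of $j(k)$, and all initial residuals and warm-ups in \eqref{eq:scheme}.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:rlinear}. For the lower bound choose $J\subseteq Z$ with $c(J)=\rho(Z)$. By \eqref{eq:c} we may assume that $J=E(J)=\{z_1,\ldots,z_n\}$. Restrict $A$ to the span of one unit eigenvector for each $z_i$, and from now on write $K=\conv J$. If $n\le2$, then $K$ has empty interior, so $c(J)\le r_*(J)$ and Proposition~\ref{prop:bounds} supplies the trajectory. Assume that $n\ge3$, and fix
\[
  0<\gamma<\gamma'<c(J)<1.
\]

We describe a residual with nonzero coordinates by its \emph{state} $y\in\R^n$, the vector of logarithms of their moduli. A step $\alpha\in K\setminus J$ adds the vector $\phi(\alpha)$ of \eqref{eq:phi} to $y$. The quotient $\beta(y)$ is the average of the $z_i$ with weights proportional to $e^{2y_i}/|z_i|^2$. It is never a vertex, and it depends only on $y$ modulo $\mathbf1=(1,\ldots,1)$. Distances between states are measured by $\osc y:=\max_iy_i-\min_iy_i$.

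\smallskip
\emph{Step 1: a list of slow steps.}
Each product in \eqref{eq:minimax} is continuous and subharmonic in $\alpha$, so its supremum over $\partial K\setminus J$ is at least $c(J)$. By Lemma~\ref{lem:separation}, some convex combination $u$ of vectors $\phi(\alpha)$ with $\alpha\in\partial K\setminus J$ has all coordinates greater than $\log\gamma'$.

As $\alpha\to z_i$, the vector $\phi(\alpha)/|\phi_i(\alpha)|$ tends to minus the $i$th coordinate vector. Choose $a_i'\in\partial K\setminus J$ sufficiently close to $z_i$. Then the $\phi(a_i')$ form a basis of $\R^n$, and the system
\[
  u+\sum_it_i\phi(a_i')=(\log\gamma')\mathbf1
\]
has a solution with all $t_i>0$. Collect the points used in $u$ and the points $a_i'$ into a list $a_1,\ldots,a_L$.

Call $b_1,\ldots,b_L\in K$ an \emph{admissible list} if $|b_l-a_l|\le\varepsilon$ for all $l$. For small $\varepsilon>0$ we can keep the coefficients of $u$ and solve again for the $t_i$. Every admissible list then satisfies
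\begin{equation}\label{eq:balance}
  \sum_l\omega_l\phi(b_l)=(\log\gamma')\mathbf1,
  \qquad\sum_l\omega_l\ge1,
\end{equation}
with the $\omega_l$ bounded above and below by positive constants. The vectors $\phi(b_l)$ and the inverse of the perturbed basis matrix are also uniformly bounded.

It follows that there are constants $B,C$, independent of the admissible list, for which two operations are available.
\begin{enumerate}
\item[(i)] \emph{Steering.} From a state $y$, one can come within distance $B$ of any target $y'$ in at most $C\osc(y'-y)$ steps from the list. To do so, expand $y'-y$ modulo $\mathbf1$ in the basis, add a multiple of \eqref{eq:balance} to make all coefficients nonnegative, and round them down.
\item[(ii)] \emph{Waiting.} Using each $b_l$ exactly $\lfloor T\omega_l\rfloor$ times takes between $T-L$ and $CT$ steps. It adds $(T\log\gamma')\mathbf1$ to the state, with an error of at most $B/2$ in each coordinate.
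\end{enumerate}

\smallskip
\emph{Step 2: renewing the list.}
Suppose that $\osc y\le2B$ and that an admissible list is available. We show how to visit, for each $l$, a state whose quotient is within $\varepsilon$ of $a_l$. Steering alone is too coarse for this, so we first create two steps whose effects on one coordinate difference are almost equal.

Relabel the vertices so that $a_l$ lies on the open edge $(z_1,z_2)$ and $|z_1-z_3|\le|z_2-z_3|$. By the formula for $\beta$, there are $t_*\in\R$ and $\eta,R>0$ such that $|\beta(y)-a_l|\le\varepsilon$ whenever
\begin{equation}\label{eq:target}
  |y_1-y_2-t_*|\le\eta,\qquad y_i\le y_1-R\quad(i\ge3).
\end{equation}
The function $\psi:=\phi_1-\phi_2$ is smooth near $z_3$. Its derivative there in the direction $z_1-z_3$ is
\[
  -1+\re\frac{z_1-z_3}{z_2-z_3}<0,
\]
since the quotient has modulus at most one and differs from one.

Let $U_s$ be the closed ball of radius $B$ about the state with $y_3=0$, $y_1=-s$, and all other coordinates equal to $-2s$. On $U_s$, the weight of $z_1$ has exact order $e^{-2s}$, and the weights of the vertices other than $z_1,z_3$ are $O(e^{-4s})$. Thus, for large $s$, the difference $\psi(z_3)-\psi(\beta(y))$ lies between two positive constant multiples of $e^{-2s}$ on $U_s$. Taking first $s$ and then $s'$ large, we find $\eta_0>0$ with
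\begin{equation}\label{eq:fine}
  \eta_0\le\psi(\beta(y'))-\psi(\beta(y))\le\eta
  \qquad(y\in U_s,\ y'\in U_{s'}).
\end{equation}

Steer into $U_s$ and then into $U_{s'}$, and record the two quotients $\xi,\xi'$. They lie in a fixed compact subset of $K\setminus J$. Fix an integer $N\ge B/\eta_0$ and a state $y^\dagger$ with $y_1^\dagger-y_2^\dagger=t_*$. Steer to within $B$ of
\[
  y^\dagger-N\phi(\xi)-N\phi(\xi').
\]
Then use $\xi$ exactly $N-q$ times and $\xi'$ exactly $N+q$ times, where $|q|\le N$. Modulo $\mathbf1$, the resulting state is
\[
  y^\dagger+e+q\bigl(\phi(\xi')-\phi(\xi)\bigr),\qquad\osc e\le B,
\]
where $e$ does not depend on $q$. By \eqref{eq:fine}, some integer $q$ in this range gives the first condition in \eqref{eq:target}. The distance of the resulting state from $y^\dagger$ has a bound that does not depend on $y^\dagger$. The second condition therefore holds if the coordinates $y_i^\dagger$, $i\ge3$, are fixed low enough in advance.

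Carry this out for $l=1,\ldots,L$, and finally steer to a state with $\osc y\le B$. The recorded quotients form a new admissible list. All targets lie in a fixed bounded set. Hence this \emph{renewal} takes at most $T_0$ steps, all from a fixed compact subset of $K\setminus J$, where $T_0$ does not depend on the old list or the starting state.

\smallskip
\emph{Step 3: the trajectory.}
Start at $y=0$, and use one renewal with the list $a_1,\ldots,a_L$ as the warm-up. Then alternate waiting and renewal, always with the most recent list. Waiting ends with $\osc y\le2B$, so the construction continues indefinitely. Every step after the warm-up is the quotient of a residual at most $2T_0+CT$ steps old. The trajectory is therefore of the form \eqref{eq:scheme}.

A round of waiting and renewal has length $\ell\ge T-L$. It adds at least $T\log\gamma'-C_0$ to every coordinate, with $C_0$ independent of $T$. For large $T$,
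\[
  T\log\gamma'-C_0\ge(T-L)\log\gamma\ge\ell\log\gamma.
\]
Thus $\norm{g_k}\ge\gamma^k\norm{g_0}$ at the end of every round. Letting $\gamma\uparrow c(J)$ completes the proof.
\end{proof}

\section{Two polygonal spectra}\label{sec:examples}

\subsection*{A triangle that needs all three factors}
Let $A=\diag(1/z_1,1/z_2,1/z_3)$ with
\[
  z_1=1+3i,\qquad z_2=1-3i,\qquad z_3=3.
\]
The squared moduli of the vertices are $10,10,9$, and the squared side lengths are $36,13,13$. By \eqref{eq:component}, a step near any vertex enlarges both of the other components. BB2 takes such a step whenever $g_{k-1}$ is close to an eigenvector. Hence no component, and no product of positive powers of two components, is a Lyapunov function.

For three components there is an explicit choice. Write $\alpha=1+v$ and $u=\re v$. Then
\[
  \bigl(9-|v|^2+4u\bigr)^2-|v^2+9|^2=8u\Bigl(9-|v|^2-\frac52u\Bigr).
\]
On the triangle $u\ge0$. The last factor is nonnegative there, because it is concave and vanishes at the vertices. It follows that $|v^2+9|\le9-|v|^2+4u$, that is,
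\[
  |\alpha-z_1||\alpha-z_2|+|\alpha-z_3|^2\le13\qquad(\alpha\in K).
\]
Weighted AM--GM now gives
\[
  \Bigl(\frac{|\alpha-z_1||\alpha-z_2|}{10}\Bigr)^{10/19}
  \Bigl(\frac{|\alpha-z_3|^2}{9}\Bigr)^{9/19}\le\frac{13}{19}.
\]
Every BB2 step therefore multiplies
\[
  |g_{k,1}|^{10/19}\,|g_{k,2}|^{10/19}\,|g_{k,3}|^{18/19}
\]
by at most $13/19$, and $c(Z)^2\le13/19$.

On the other hand, $|\zeta-z_1|+|\zeta-z_2|\ge6$ gives $r_*^2\ge9/10$, and the boundary point $\zeta=1$ gives $r_\partial^2\le9/10$. Thus $\rho(Z)^2=9/10>c(Z)^2$, so the subsets in \eqref{eq:rho} cannot be omitted.

\subsection*{A trapezoid on which delay is harmful}
Let $Z=\{2\pm i,\ 4\pm3i\}$. Since $|1-3/z|^2=2/5$ at all four points, every undelayed minimal residual step multiplies the residual norm by at most $(2/5)^{1/2}\approx0.632$.

Let $\nu$ give mass $1/2$ to each of the edge midpoints $2$ and $4$. We have
\[
  |1-2/z|^2\,|1-4/z|^2=
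  \begin{cases}
    1/5,&z=2\pm i,\\
    117/625,&z=4\pm3i.
  \end{cases}
\]
Hence $\rho(Z)\ge(117/625)^{1/4}\approx0.658$. By Theorem~\ref{thm:exact}, some bounded-delay trajectory converges strictly more slowly than every undelayed one. Corollary~\ref{cor:segment} and Theorem~\ref{thm:rlinear} show that this cannot happen for a positive definite matrix.

\section{Conclusion and limitations}

The endpoint Lyapunov function of \cite{YYLyap} is the two-vertex case of a product that exists for every normal matrix whose spectrum is separated from the origin by a line. For complex spectra the product is needed already to obtain monotonicity. The products attached to the spectral faces give dimension-free $R$-linear convergence, and for one-step rules they determine the exact worst root factor over bounded delays.

The exponents come from the convex problem \eqref{eq:minimax}, and we have no closed formula for a general polygon. The delays in Theorem~\ref{thm:exact} may be long. For BB2 itself we have determined the worst factor when $r_*=\rho$, and we do not know whether it equals $r_*$ for every normal matrix. The bound $\rho(Z)^m$ for sweeps with $m\ge2$ is not claimed to be sharp.

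The proofs use normality through \eqref{eq:mean}. They also require the short step. For $A=\diag(e^{i\theta},e^{-i\theta})$ and components of equal modulus, the long BB step $v^*v/v^*Av$ equals $1/\cos\theta$. It multiplies both moduli by $\tan\theta$, so the long rule can diverge when $\pi/4<\theta<\pi/2$.

\begin{thebibliography}{99}

\bibitem{BB}
J.~Barzilai and J.~M. Borwein, \emph{Two-point step size gradient methods}, IMA J. Numer. Anal. \textbf{8} (1988), 141--148.

\bibitem{CurtisGuo}
F.~E. Curtis and W.~Guo, \emph{R-linear convergence of limited memory steepest descent}, IMA J. Numer. Anal. \textbf{38} (2018), 720--742.

\bibitem{DaiLiao}
Y.-H. Dai and L.-Z. Liao, \emph{R-linear convergence of the Barzilai and Borwein gradient method}, IMA J. Numer. Anal. \textbf{22} (2002), 1--10.

\bibitem{DLL}
Y.-H. Dai, L.-Z. Liao, and D.~Li, \emph{An analysis of the Barzilai and Borwein gradient method for unsymmetric linear equations}, in Optimization and Control with Applications, Springer, 2005.

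\bibitem{Fletcher}
R.~Fletcher, \emph{A limited memory steepest descent method}, Math. Program. \textbf{135} (2012), 413--436.

\bibitem{FMMR}
A.~Friedlander, J.~M. Mart\'inez, B.~Molina, and M.~Raydan, \emph{Gradient method with retards and generalizations}, SIAM J. Numer. Anal. \textbf{36} (1999), 275--289.

\bibitem{GoossensRoose}
S.~Goossens and D.~Roose, \emph{Ritz and harmonic Ritz values and the convergence of FOM and GMRES}, Numer. Linear Algebra Appl. \textbf{6} (1999), 281--293.

\bibitem{GreenbaumGurvits}
A.~Greenbaum and L.~Gurvits, \emph{Max-min properties of matrix factor norms}, SIAM J. Sci. Comput. \textbf{15} (1994), 348--358.

\bibitem{HofbauerSigmund}
J.~Hofbauer and K.~Sigmund, \emph{Evolutionary Games and Population Dynamics}, Cambridge University Press, 1998.

\bibitem{LaCruzRaydan}
W.~La Cruz and M.~Raydan, \emph{Residual iterative schemes for large-scale nonsymmetric positive definite linear systems}, Comput. Appl. Math. \textbf{27} (2008), 151--173.

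\bibitem{LiSun}
D.~Li and R.~Sun, \emph{On a faster R-linear convergence rate of the Barzilai--Borwein method}, arXiv:2101.00205, 2021.

\bibitem{NRT}
N.~M. Nachtigal, L.~Reichel, and L.~N. Trefethen, \emph{A hybrid GMRES algorithm for nonsymmetric linear systems}, SIAM J. Matrix Anal. Appl. \textbf{13} (1992), 796--825.

\bibitem{Raydan}
M.~Raydan, \emph{On the Barzilai and Borwein choice of steplength for the gradient method}, IMA J. Numer. Anal. \textbf{13} (1993), 321--326.

\bibitem{YYSharp}
S.~Yang and Y.-X. Yuan, \emph{The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\R^d$ and Hilbert spaces}, arXiv:2608.07839, 2026.

\bibitem{YYLyap}
S.~Yang and Y.-X. Yuan, \emph{Lyapunov functions and R-linear convergence for quadratic Barzilai--Borwein dynamics}, arXiv:2609.12084, 2026.

\bibitem{YYLMSD}
S.~Yang and Y.-X. Yuan, \emph{Global and unconditional R-linear convergence of rank-compressed weighted LMSD sweeps for strictly convex quadratics}, arXiv:2609.12114, 2026.

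\end{thebibliography}

\end{document}
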